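# On the Non-Convergence of Personalized Federated TD Learning with Shared Representations of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated reinforcement learning, agents in different environments train a shared feature representation and private linear heads by temporal difference (TD) learning. The algorithm PFedTD-Rep of Xiong et al. (2025) updates the heads on a faster timescale and has been claimed to converge with a linear speedup. We show that it need not converge, and that no number of features repairs this. For every discount factor $\gamma>0$ and every width $k\ge3$, we construct an on-policy instance on which an open set of representations is attracted to a periodic orbit whose loss exceeds an absolute constant. Three features represent all its value functions exactly, and its conditioning and mixing time do not depend on $k$.

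No analysis of equilibria can detect this failure. We prove that beyond a width independent of the numbers of states and agents, every suboptimal equilibrium is unstable, even without reversibility. Wide representations therefore do converge when $\gamma=0$ or the chains are reversible. Finally, freezing the bootstrap targets restores global convergence and a linear speedup without reversibility.

## 1 Introduction

Federated reinforcement learning lets agents pool their experience without exchanging trajectories. When their environments differ, one value function cannot serve them all. Following the supervised method of Collins et al. (2021), Xiong et al. (2025) approximate the value function of agent $i$ by $\Phi\theta^i$, with a shared representation $\Phi$ and a private head $\theta^i$. Their algorithm, PFedTD-Rep, trains both by TD learning.

Their convergence theorem rests on a strong monotonicity property of the feature update. Even in supervised learning such a property is too much to expect, since a factorized model can have spurious local minima. The usual remedy there is width: enough extra features turn these minima into saddle points (Zhang, 2022). The remedy looks promising here, because the data are on-policy, the model is linear in each factor, and each head tracks its unique TD fixed point. This leads to our first question.

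> *Does PFedTD-Rep learn a good shared representation from almost every initialization, once it has enough features?*

The difficulty is that TD learning is not a gradient method unless the chains are reversible. A direction of descent need not produce an unstable eigenvalue, and a trajectory need not approach an equilibrium. We show that width overcomes the first obstacle but never the second. We therefore also ask:

> *Which change to the algorithm gives a global guarantee with a linear speedup in the number of agents?*

Our main contributions are as follows (see Table 1).

- **Non-convergence at every width.** For every $\gamma>0$, attracting periodic orbits exist at all widths, with the rank, conditioning and mixing time held fixed. They trap the stochastic algorithm under Markovian sampling and its prescribed step sizes (Theorem 3.4).
- **No bad stable equilibria at large width.** Beyond a finite width, every suboptimal equilibrium is linearly unstable (Theorem 3.5). This needs no reversibility and no similarity between the agents' dynamics.
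- **Linear speedup with frozen targets.** With $N$ agents, $S$ states, rank $d$ and $T$ samples per agent, a frozen-target variant has mean squared error $\tilde O(d/T+dS/(NT))$ (Theorem 4.1).

**Table 1:** Results on on-policy TD with a linear representation.

| Result | Features | Chains | Width | Conclusion |
|---|---|---|---|---|
| Tsitsiklis & Van Roy (1997) | fixed | general | any | converges |
| Tang & Munos (2023) | learned | reversible | any | error decreases |
| Le Lan et al. (2023) | learned | a 3-cycle | below the rank | features rotate |
| **Theorem 3.4** | learned | heterogeneous | **any excess over the rank** | attracting cycle |
| **Theorem 3.5** | learned | heterogeneous | large | stable equilibria are optimal |

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm. A real matrix is *accretive* if its symmetric part is positive definite. Inverses and compressions of accretive matrices are accretive.

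### 2.1 Preliminaries: Heterogeneous Policy Evaluation

Under its fixed policy, agent $i$ follows a Markov chain $P_i$ on $S$ states, independently of the other agents. The chain has stationary distribution $\mu_i$ and rewards $r_i\in[-1,1]^S$. The value function is $v_i=(I-\gamma P_i)^{-1}r_i$. The *rank* $d$ of the instance is the rank of $V=[v_1,\dots,v_N]$.

**Definition 2.1.** An instance is *$\kappa$-regular* if $\kappa^{-1}\le S\mu_i(s)\le\kappa$ and $P_i(s,s')\ge\mu_i(s')/\kappa$ for all $i,s,s'$.

Put $A_i=S\operatorname{diag}(\mu_i)(I-\gamma P_i)$ and $R_i=A_i^{-1}$. Since $P_i$ is nonexpansive in $L^2(\mu_i)$, regularity gives
$$\langle x,A_ix\rangle\ge\tfrac{1-\gamma}{\kappa}\|x\|^2,\qquad \|A_ix\|^2\le2\kappa\langle x,A_ix\rangle. \tag{1}$$
A representation of *width* $k$ is a matrix $\Phi\in\mathbb R^{S\times k}$. We use the objective of Xiong et al., normalized so that predicting zero has loss one:
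$$\mathcal L(\Phi)=\frac{\sum_i\min_\theta\|v_i-\Phi\theta\|_{\mu_i}^2}{\sum_i\|v_i\|_{\mu_i}^2}.$$
Its minimum is zero whenever $k\ge d$.

### 2.2 PFedTD-Rep and Its Limiting Flow

The heads start at zero. In round $t$, agent $i$ observes its next $K$ transitions $(s,s')$. For each of them it sets
$$\theta^i\leftarrow\theta^i+\alpha_t\,\delta\,\Phi_t^\top\mathbf 1_s,\qquad \delta=r_i(s)+\gamma(\Phi_t\theta^i)(s')-(\Phi_t\theta^i)(s).$$
It then clips $\theta^i$ to norm at most $B$. With the updated heads, the server sets
$$\Phi_{t+1}=\Phi_t+\frac{\beta_t}{N}\sum_i\sum_{(s,s')}\delta\,\mathbf 1_s\theta^{i\top}.$$
The step sizes are $\alpha_t=\bar\alpha(t+2)^{-5/6}$ and $\beta_t=\bar\beta(t+2)^{-1}$. This is the recursion analyzed by Xiong et al. Their appendix pseudocode also rescales $\Phi$.

For $\Phi$ of full column rank, the TD fixed point is $y^i(\Phi)=(\Phi^\top A_i\Phi)^{-1}\Phi^\top A_iv_i$. Let $\mathcal U$ be the range of $\Phi$ and $\Pi$ the orthogonal projection onto it. The prediction $x_i=\Phi y^i(\Phi)$ and the residual $g_i=A_i(v_i-x_i)$ are the unique solution of
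$$x_i+R_ig_i=v_i,\qquad x_i\in\mathcal U,\quad g_i\in\mathcal U^\perp. \tag{2}$$
On the slow timescale the algorithm follows
$$\dot\Phi=\mathcal F(\Phi):=\sum_i g_i\,y^i(\Phi)^\top .$$
This flow conserves $\Phi^\top\Phi$. For orthonormal $\Phi$ it induces the flow
$$\dot\Pi=\sum_i\big(g_ix_i^\top+x_ig_i^\top\big) \tag{3}$$
on the Grassmannian of $k$-dimensional subspaces.

## 3 Convergence Analysis

We use three lemmas, proved in Appendix B. The first linearizes (3). A tangent vector at $\Pi$ has the form $Z+Z^\top$ with $Z=\Pi^\perp Z\Pi$.

**Lemma 3.1.** The variational equation of (3) is
$$\Pi^\perp\dot Z\,\Pi=\sum_i\big(b_ix_i^\top+g_ia_i^\top\big),$$
where $a_i\in\mathcal U$ and $b_i\in\mathcal U^\perp$ are the unique solution of
$$a_i+Zx_i=R_i(Z^\top g_i-b_i). \tag{4}$$

The second lemma lets us design matrices in place of Markov chains.

**Lemma 3.2.** Let $\gamma\in(0,1)$, and let $\mathcal H=\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$ be an orthogonal sum of nonzero Euclidean spaces. For $i\le N$, let $D_i$ act on $\mathcal H_j$ as a scalar $d_{ij}>0$, let $\bar d_i=\frac13\sum_jd_{ij}$, and let $\|E_i\|\le\frac\gamma{12}\min_jd_{ij}$. Then there are $S$, an isometry $U:\mathcal H\to\mathbb R^S$ and chains $P_i$ such that
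$$S\operatorname{diag}(\mu_i)\,U=UD_i/\bar d_i,\qquad A_iU=U(D_i-E_i)/\bar d_i .$$
These chains are $\kappa$-regular with $\kappa=\max\{4,\max_{i,j,l}d_{ij}/d_{il}\}$.

The third lemma says that a bounded perturbation cannot cancel a highly degenerate instability. Write $H=H_+-H_-$ for the positive and negative parts of a symmetric matrix.

**Lemma 3.3.** For every $C_0$ there is $k_0$ with the following property. Let $W,H,E$ be real square matrices of a common, arbitrary size such that:

- $\|W\|\le C_0$, $\frac12(W+W^\top)\succeq I/C_0$ and $\|E\|_F\le C_0$;
- $H$ is symmetric and $\operatorname{tr}H_+\le C_0k$;
- the largest eigenvalue of $H$ lies in $[1/C_0,C_0]$ and has multiplicity at least $k$.

If $k\ge k_0$, then $\det(\lambda W-H-E)=0$ for some $\lambda$ with $\operatorname{Re}\lambda>0$.

### 3.1 Main Results

**Theorem 3.4 (no width suffices).** For every $\gamma\in(0,1)$ there is $\kappa=\kappa(\gamma)$ such that, for every $k\ge3$, some $\kappa$-regular instance of rank $3$ with $N=2k+1$ agents has the following properties at width $k$.

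(a) The flow (3) has an exponentially attracting periodic orbit on which $\mathcal L>0.44$.

(b) There is a nonempty open set $\mathcal O\subset\mathbb R^{S\times k}$ such that the following holds for every $K\ge1$, every $\zeta>0$, all large $B$, and all sufficiently small $\bar\alpha$ and $\bar\beta/\bar\alpha$. If $\Phi_0\in\mathcal O$, then with probability at least $1-\zeta$ the range of $\Phi_t$ does not converge, and
$$\mathcal L(\Phi_t)\ge0.4\quad\text{for all }t.$$

**Theorem 3.5 (stable equilibria are optimal).** For every $d$, $\kappa$ and $\gamma\in[0,1)$ there is $k_1$, independent of $S$ and $N$, with the following property. In every $\kappa$-regular instance of rank $d$ and at every width $k\ge k_1$, each equilibrium of (3) with $\mathcal L>0$ has a Jacobian eigenvalue with positive real part. Hence, for almost every initial subspace, if (3) converges then its limit has $\mathcal L=0$.

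**Corollary 3.6.** Suppose in addition that $\gamma=0$ or that all chains are reversible. Then (3) converges to a representation with $\mathcal L=0$ from almost every initial subspace.

**Remark 3.7.** Thus a width depending only on $(d,\kappa,\gamma)$ guarantees almost sure global convergence, for all $d$ and $\kappa$, if and only if $\gamma=0$. Theorem 3.4(b) contradicts the main convergence theorem of Xiong et al. as stated. The monotonicity lemma used in their proof cannot hold along a periodic orbit. Since Q-learning with one action is TD learning, the unrestricted extension to control that they leave open also fails.

### 3.2 Intuitions and Proof Sketch

On a bad orbit, the TD residuals point along a missing direction $\psi$. They pull every spare feature toward $\psi$, which creates about $k$ expanding modes. A feature is held in place only to the extent that the heads use it, and the total use is bounded. For large $k$, these modes cannot all be damped directly.

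We remove them one at a time. One feature rotates in a plane and serves as a clock. During each revolution, one agent's non-reversibility shifts the perturbations cyclically through the spare features. A second agent moves the perturbation at the end of this line into a longer line of contracting modes. Each perturbation then grows for about $k$ revolutions and decays for $8k$.

The shifts must be extremely accurate, because any leak is amplified exponentially in $k$. We first realize them up to a small constant error. A fixed-point argument with dimension-free constants then makes them exact.

Theorem 3.5 shows that the motion is essential. At an equilibrium, the number of expanding modes can be read from the winding of a determinant along two rays near the imaginary axis. The interaction between residuals and predictions has bounded Frobenius norm and changes this winding by only $o(k)$.

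## 4 Linear Speedup with Frozen Targets

Convergence returns if the representation is fitted fully to targets that are held fixed. Let $\nu=(1-\gamma)/(4\kappa^2)$, $T_0=\lceil\nu^{-1}\log T\rceil$ and $n=\lfloor T/(2T_0)\rfloor$, and assume $n\ge1$. Start from $x_i=0$ and repeat the following $T_0$ times.

1. Agent $i$ runs its chain for $2n$ steps and discards the first $n$. With $x_i$ frozen, it forms
$$z_i=x_i+\frac{S}{2\kappa n}\sum_{(s,s')}\big(r_i(s)+\gamma x_i(s')-x_i(s)\big)\mathbf 1_s .$$
2. The server minimizes $\sum_i\|z_i-\Phi\theta^i\|^2$ at width $k$ by a truncated singular value decomposition.
3. Agent $i$ sets $x_i$ to $\Phi\theta^i$, clipped entrywise to $[-\frac1{1-\gamma},\frac1{1-\gamma}]$.

**Theorem 4.1.** For every $\kappa$-regular instance of rank $d$ and every $k\ge65d\kappa^4/(1-\gamma)^2$, the output satisfies
$$\frac1N\sum_i\mathbb E\|x_i-v_i\|_{\mu_i}^2\le C_{\kappa,\gamma}\,\frac kT\Big(1+\frac SN\Big)\log^3(NST).$$

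The bound decreases as $1/N$ throughout $N\le S$. It requires no warm start and no diversity among the heads.

**Limitations and open problems.** Theorem 3.4 is a worst-case result. Its state space is very large, and the constant $\kappa(\gamma)$ in our construction grows as $\gamma\to0$. Its basin of attraction is small, so a Gaussian initialization fails with a probability that is positive but may be tiny. Whether this probability must vanish as $k\to\infty$ remains open. We also give no explicit bound on $k_1$ in Theorem 3.5.

## A Related Work

**Personalized federated TD learning.** Wang et al. (2026) analyze a different, single-timescale method with long multi-step returns. They question a step-size estimate in the proof of Xiong et al. Theorem 3.4 shows that the conclusion itself fails.

**Nonlinear TD learning.** Tsitsiklis and Van Roy (1997) and Brandfonbrener and Bruna (2020) obtain divergence from approximators designed for that purpose. Positive results cover reversible chains (Ollivier, 2018), lazy training (Cai et al., 2019; Agazzi and Lu, 2019) and entropy-regularized mean-field dynamics (Settai et al., 2026).

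**Representation dynamics.** Tang and Munos (2023) and Le Lan et al. (2023) study the limiting flow for a single chain. The closest earlier counterexample is the rotating representation of Le Lan et al., and our clock is a variant of it. Their example has width two and rank three, so one more feature removes it.

**Techniques.** Stabilizing a linear system by mixing its expanding and contracting modes is a known idea (Crauel et al., 2007). Here it must be done at bounded rates, through one feature, for arbitrarily many modes. Lemma 3.3 adapts the Phragmén–Lindelöf method for sectorial operators (Gohberg and Krein, 1969). Theorem 4.1 uses the analysis of over-parameterized hard thresholding (Jain et al., 2014; Liu and Barber, 2020). Bai et al. (2025) previously combined multi-task TD with a truncated singular value decomposition.

## B Proofs of Lemmas in Section 3

### B.1 Proof of Lemma 3.1

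Let primes denote variations in the direction $Z+Z^\top$. Differentiating $\Pi x=x$ and $\Pi g=0$ gives $x'=a+Zx$ and $g'=b-Z^\top g$, with $a\in\mathcal U$ and $b\in\mathcal U^\perp$. The identity $x'+Rg'=0$ is then (4). Its solution is unique because the compression of $R$ to $\mathcal U^\perp$ is accretive. Finally, vary (3) and multiply by $\Pi^\perp$ on the left and $\Pi$ on the right. ∎

### B.2 Proof of Lemma 3.2

Let $n=\dim\mathcal H$. Partition the unit sphere of $\mathcal H$ into $S_0$ cells of equal measure and small diameter. Their centroids $u_s$ sum to zero. After applying a linear map that tends to the identity as the cells shrink, we also have $S_0^{-1}\sum_su_su_s^\top=I/n$.

*Realizing a contraction.* Let $\|F\|\le\frac12$. The convex hull of the orthogonal group is the operator-norm unit ball, so $2F^\top=\mathbb E\,O$ for a random orthogonal $O$. For an independent uniform point $\xi$ on the sphere, the matrix $Q^0(s,s')=\Pr(O\xi\in s'\mid\xi\in s)$ is doubly stochastic. The errors
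$$e_s=F^\top u_s-\tfrac12\sum_{s'}Q^0(s,s')u_{s'}$$
sum to zero and tend to zero uniformly as the cells shrink. For a fine partition,
$$Q_F(s,s')=\tfrac12Q^0(s,s')+S_0^{-1}\big(\tfrac12+n\langle e_s,u_{s'}\rangle\big)$$
is therefore doubly stochastic, and $\sum_{s'}Q_F(s,s')u_{s'}=F^\top u_s$ exactly.

*The chains.* Take $S=3S_0$ states $(j,s)$. Let $\Pi_j$ project onto $\mathcal H_j$, and define the isometry $(Uh)(j,s)=\sqrt{n/S_0}\,\langle u_s,\Pi_jh\rangle$. Fix an agent and drop its index. Set $C=2E/(\gamma\min_jd_j)$, so that $\|C\|\le\frac16$. The doubly stochastic matrix
$$Q\big((j,s),(l,s')\big)=\tfrac13Q_{3\Pi_jC}(s,s')$$
satisfies $QU=UC$. Put
$$\mu(j,s)=\frac{d_j}{S\bar d},\qquad p=\frac{\min_jd_j}{2\bar d},\qquad \pi=\frac{\mu-p/S}{1-p},$$
and define $P$ by
$$\operatorname{diag}(\mu)P=\frac pS\,Q+(1-p)\pi\pi^\top .$$
Both marginals of the right side equal $\mu$, so $P$ is stochastic with stationary distribution $\mu$. Since $(1-p)\pi\ge\mu/2$, every row of $P$ dominates $\mu/4$. Since $\pi^\top U=0$, we get $AU=U(D/\bar d-\gamma pC)=U(D-E)/\bar d$. ∎

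### B.3 Proof of Lemma 3.3

Suppose there are counterexamples with $k\to\infty$. By a singular value decomposition, write $E=E_1+E_2$ with $\|E_1\|\le C_0k^{-1/4}$, $\|E_2\|\le C_0$ and $\operatorname{rank}E_2\le\sqrt k$. Put
$$\mathcal P_A(\lambda)=\lambda W-E_1-A,\qquad \mathcal P=\mathcal P_{H+E_2}.$$
By assumption, $\mathcal P$ is invertible for $\operatorname{Re}\lambda>0$.

Fix a small $r>0$ and consider only $|\lambda|\ge r/2$. Constants $c,C,R$ depend only on $C_0$, and $o(1)$ refers to $k\to\infty$ with $r$ fixed. Choose $\vartheta<\pi/2$ so close to $\pi/2$ that $\operatorname{Im}(\lambda W)\succeq c|\lambda|I$ on the wedge $|\arg\lambda-\vartheta|<\pi/2-\vartheta$. For large $k$, the numerical range gives
$$\|\mathcal P_A(\lambda)^{-1}\|\le C/|\lambda| \tag{5}$$
in two cases: on the wedge when $A$ is symmetric, and on the right half-plane when $A\preceq0$.

*Step 1: $E_2$ is negligible on the wedge.* The function $q=k^{-1}\log\det(\mathcal P\mathcal P_H^{-1})$, normalized to vanish at infinity, is analytic on the wedge. By (5), $\operatorname{Re}q\le k^{-1/2}\log(1+C/r)$, and $|q|\le Ck^{-1/2}$ for large $|\lambda|$. Harnack's inequality and the Cauchy–Riemann equations give $q\to0$ locally uniformly.

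*Step 2: a determinant that winds.* Let $m$ be the largest eigenvalue of $H$, and let $Q$ project onto $k$ dimensions of its eigenspace. The function
$$F=\det\mathcal P_{H-2mQ}\,/\det\mathcal P$$
is analytic in the right half-plane. For $|\lambda|\ge R$ there, (5) with $A=-H_-$ gives $|\log F|\le Ck/|\lambda|$.

On the ray $\arg\lambda=\vartheta$, take the Schur complement of $\mathcal P_{H-mQ}$ onto the range of $Q$. It has norm at most $C|\lambda|$ and imaginary part at least $c|\lambda|I$. In terms of its eigenvalues $w_j$,
$$F=e^{-kq}\prod_{j=1}^k\frac{w_j+m}{w_j-m}.$$
Each fraction has modulus at most $C$ and argument in $(-\pi,0)$. Its argument is below $-\pi/2$ when $|w_j|<m$. Let $a(\rho)=k^{-1}\arg F(\rho e^{i\vartheta})$, continued from infinity. Then
$$a(\rho)\le o(1)\ \text{ on }[r,R],\qquad a(\rho)\le-\pi/2+o(1)\ \text{ on }[r,c]. \tag{6}$$
By conjugate symmetry, $k^{-1}\log|F|\le C$ on both rays $\arg\lambda=\pm\vartheta$.

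*Step 3: an upper bound inside the sector.* The function $u=k^{-1}\log|\det\mathcal P/\det\mathcal P_{-H_-}|$ is harmonic in the right half-plane. We use $|\det(I+X)|\le e^{\|X\|_1}$, where $\|\cdot\|_1$ is the trace norm. With (5), this gives $u\le C/|\lambda|$. Applied to the reciprocal ratio, with Step 1, it gives $u(re^{i\vartheta})\ge-C/r$.

Harnack's inequality on $r/2<|\lambda|<2r$ now yields $u\ge-C/r$ on the arc $|\lambda|=r$, $|\arg\lambda|\le\vartheta$. The upper bound $C/r$ also holds with $\mathcal P_{H-2mQ}$ in place of $\mathcal P$. Hence $k^{-1}\log|F|\le C/r$ on this arc.

Fix $p$ with $1<p<\pi/(2\vartheta)$. The maximum principle on the truncated sector gives
$$k^{-1}\log|F(\lambda)|\le C+Cr^{p-1}\operatorname{Re}\lambda^{-p}.$$
Define $M(\rho)=k^{-1}\int_{-\vartheta}^{\vartheta}\log|F(\rho e^{it})|\,dt$ and $r_1=r^{1-1/p}$. Then $M(r_1)\le C$.

*Step 4: the contradiction.* The function $M$ is continuous. For all but finitely many $\rho$, the increase of $\arg F$ along the arc of radius $\rho$ is $k\rho M'(\rho)$. Since $F$ has no poles in the sector beyond this arc, the argument principle gives $\rho M'(\rho)\le2a(\rho)$. Integrating and using (6),
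$$M(r_1)\ge\pi\log(c/r_1)-C-o(1).$$
For small $r$, this contradicts Step 3. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 3.4(a)

#### C.1.1 The agents

Let $\mathcal H=\mathcal E\oplus\mathcal K\oplus\mathcal D$, with dimensions $2$, $k-1$ and $8k$ and fixed orthonormal bases. Let $e_1,e_2$ be the basis of $\mathcal E$, and let $Je_1=e_2$, $Je_2=-e_1$. Single out a basis vector $f$ of $\mathcal K$ and write $\mathcal K=\mathbb Rf\oplus\mathcal K'$. Let $\Pi_{\mathcal K},\Pi_{\mathcal D}$ be the projections, and let $\sigma=I-2\Pi_{\mathcal K}$. For an angle $\varphi$, put
$$\mathsf c=\cos\varphi,\qquad\mathsf s=\sin\varphi,\qquad\phi=\mathsf ce_1+\mathsf se_2,\qquad\psi=J\phi .$$

Choose skew matrices $\Omega_1$ and $\Omega_2$ of norm at most $\pi$, supported on $\mathcal K$ and on $\mathbb Re_2\oplus\mathcal D$ respectively. We require each exponential to permute the basis of its subspace in a single cycle, up to signs. This is possible because the signs can be chosen to give determinant one.

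Set $\varepsilon=\gamma/100$. The other parameters are small numbers $h,\eta,\chi>0$, numbers $\ell,\tau>0$, and a matrix $M$ on $\mathcal K\oplus\mathcal D$ with $\|M\|\le\varepsilon$. Let $\phi_*,\psi_*$ be the values of $\phi,\psi$ at $\varphi_*=\pi-2h$, and put $R'=(I+\Pi_{\mathcal K}M)(I+\Pi_{\mathcal D}M)^{-1}$. In the table, direct sums refer to $\mathcal E\oplus(\mathcal K\oplus\mathcal D)$.

| Agent | $v_i$ | $R_i$ |
|---|---|---|
| 1 | $e_1$ | $\big[(I+\frac\varepsilon2J)\oplus R'\big]+\varepsilon fe_1^\top$ |
| 2 | $e_1$ | $\sigma R_1\sigma$ |
| 3 | $e_2$ | $\frac12(I+\frac{\varepsilon\eta^2}2J)\oplus\eta^2I$ |
| 4 | $e_2$ | $(\eta^{-7}\phi_*\phi_*^\top+\eta^{-5}\psi_*\psi_*^\top)\oplus\ell(I+\varepsilon\Omega_1)$ |
| 5 | $f$ | $\varepsilon\tau(I+\varepsilon\Omega_2)^{-1}$ |
| two *anchors* per basis vector $f'$ of $\mathcal K'$ | $\chi e_1$ | $I\pm\varepsilon f'e_1^\top$ |

Section C.1.6 checks that Lemma 3.2 applies to the matrices $R_i^{-1}$. We give the resulting chains the value functions $\sqrt{\bar d_i}\,Uv_i$. The product $g_ix_i^\top$ has degree one in $A_i$ and degree two in $v_i$, so the factors $\bar d_i$ cancel in (3). We may therefore regard each $R_i$ as an accretive matrix on $\mathbb R^S\supset\mathcal H$ that preserves $\mathcal H$ and acts there as in the table. Scaling all rewards into $[-1,1]$ by a common factor only rescales time.

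#### C.1.2 The periodic orbit

Consider $\mathcal U_\varphi=\mathbb R\phi\oplus\mathcal K$. Agent 5 has $x_5=f$ and $g_5=0$. Every other agent has $v_i\in\mathcal E$ and $R_i\mathcal E\subset\mathcal E\oplus\mathcal K$, so (2) gives
$$g_i=m_i\psi,\qquad m_i=\frac{\langle\psi,v_i\rangle}{\langle\psi,R_i\psi\rangle},\qquad x_i=v_i-m_iR_i\psi .$$
Explicitly,
$$m_{1,2}=-\mathsf s,\quad x_{1,2}=(\mathsf c-\tfrac\varepsilon2\mathsf s)\phi\mp\varepsilon\mathsf s^2f,\qquad m_3=2\mathsf c,\quad x_3=(\mathsf s+\tfrac{\varepsilon\eta^2}2\mathsf c)\phi,$$
$$m_4=\frac{\eta^7\mathsf c}{\sin^2(\varphi-\varphi_*)+\eta^2\cos^2(\varphi-\varphi_*)},\qquad x_4\in\mathbb R\phi,\quad\|m_4x_4\|\le2\eta^3 .$$
The anchors have $m_i=-\chi\mathsf s$ and $x_i=\chi(\mathsf c\phi\mp\varepsilon\mathsf s^2f')$.

The components in $\mathcal K$ cancel in pairs, so $\sum_ig_ix_i^\top=\omega\psi\phi^\top$ for a scalar $\omega(\varphi)$. Thus the circle $\{\mathcal U_\varphi\}$ is invariant, with $\dot\varphi=\omega$. For $\chi=0$,
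$$\omega=\varepsilon(\mathsf s^2+\eta^2\mathsf c^2)+O(\eta^3).$$
This is positive for small $\eta$ and does not depend on $k,M,\ell,\tau$. The circle is therefore a periodic orbit for small $\chi$.

One period consists of the intervals
$$I_1=[-h,h],\qquad I_2=[h,\pi-3h],\qquad I_3=[\pi-3h,\pi-h].$$
Using $\omega$ at $\chi=0$, define $\tau$ and $\ell$ by integrals over this period:
$$\tau=\int\frac{d\varphi}\omega,\qquad \varepsilon\ell\int\frac{m_4^2}\omega\,d\varphi=1 .$$
Fix $h$ and let $\eta\to0$. Then $\varepsilon\tau\sim\pi/\eta$, and all but $O(1)$ of the first integral comes from $I_1$. The integral of $m_4^2/\omega$ is of order $\eta^{11}$ on $I_3$ and is $O(\eta^{13})$ elsewhere. In particular, $\ell\asymp\eta^{-11}$.

#### C.1.3 Reduction to one block

Write $Z$ with rows indexed by $\psi,\mathcal D,\mathcal H^\perp$ and columns by $\phi,f,\mathcal K'$. Since $\dot\phi\parallel\psi$ and $\dot\psi\parallel\phi$, Lemma 3.1 gives the derivatives of these entries. The system is block triangular, as follows. Take $\chi>0$.

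*Rows in $\mathcal H^\perp$.* Call this part $Z_\perp$. Projecting (4) onto $\mathcal H^\perp$ gives
$$\dot Z_\perp=-\sum_i(R_i^\perp)^{-1}Z_\perp x_ix_i^\top,$$
where $R_i^\perp$ is the compression of $R_i$. The $x_i$ span $\mathcal U_\varphi$ whenever $\mathsf{sc}\ne0$. So $\|Z_\perp\|_F$ contracts strictly over a period. From now on take $Z_\perp=0$.

*The block $\mathcal D\times\mathcal K'$.* Only the anchors contribute, and for them (4) gives $\Pi_{\mathcal D}b_i=-\Pi_{\mathcal D}Zx_i$. This block decays at rate $2\chi^2\varepsilon^2\mathsf s^4$. Take it to be zero as well.

*Symmetry.* The reflection $\sigma$ preserves $\mathcal U_\varphi$ and permutes the pairs $(R_i,\pm v_i)$. The variational equation therefore commutes with $Z\mapsto\sigma Z\sigma$. It splits into an even part $Z=(y_0\psi+y)\phi^\top$, with $y\in\mathcal D$, and an odd part
$$Z=\psi z^\top+wf^\top,\qquad z\in\mathcal K,\quad w\in\mathcal D .$$

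*The even part.* Agent 5 does not contribute. For the others, projecting (4) onto $\mathcal D$ gives $\dot y=-\sum_i\langle x_i,\phi\rangle^2(R_i^{\mathcal D})^{-1}y$, where $R_i^{\mathcal D}$ is the compression to $\mathcal D$. This contracts strictly over a period. The coordinate $y_0$ is tangent to the orbit and carries the Floquet multiplier $1$.

It remains to put the multipliers of the odd part inside the unit circle. They depend continuously on $\chi$, so we may do this at $\chi=0$.

#### C.1.4 The monodromy of the odd part

Let $\xi=z+w$ and $z_f=\langle z,f\rangle$. We compute each agent's contribution to $\dot\xi$.

*Agents 1 and 2.* Put $p=-\mathsf s(z+\varepsilon\mathsf sw)$. Substitution in (4) verifies
$$b_1=\varepsilon\mathsf s^2z_f\psi-\Pi_{\mathcal D}(I+M)p,\qquad \Pi_{\mathcal K}a_1=\Pi_{\mathcal K}(I+M)p+\varepsilon^2\mathsf s^3z_ff .$$
By symmetry the two agents contribute equally. Their total is $\varepsilon\mathsf s^2\Gamma_M\xi$, where
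$$\Gamma_M(\varphi)=\frac2\varepsilon\Big[(\Pi_{\mathcal K}-\varepsilon\mathsf s\Pi_{\mathcal D})(I+M)(\Pi_{\mathcal K}+\varepsilon\mathsf s\Pi_{\mathcal D})-2\varepsilon^2\mathsf s^2ff^\top\Big].$$

*Agents 3 and 4.* Here $Zx_i=0$, so $b_i=0$ and $a_i=m_iR_iz$. They contribute $4\eta^2\mathsf c^2\Pi_{\mathcal K}\xi$ and $\varepsilon\ell m_4^2\Lambda_1\xi$, where $\Lambda_1=\varepsilon^{-1}\Pi_{\mathcal K}+\Omega_1$.

*Agent 5.* It contributes $-\tau^{-1}\Lambda_2(\varphi)\xi$. Here $\Lambda_2$ is the inverse of the compression of $R_5/\tau$ to $\mathbb R\psi\oplus\mathcal D$, transferred to $\mathbb Rf\oplus\mathcal D$ by identifying $\psi$ with $f$. It is zero on $\mathcal K'$. At $\varphi=0$ we have $\psi=e_2$, so $\Lambda_2(0)$ is the transfer of $\varepsilon^{-1}I+\Omega_2$.

Altogether,
$$\frac{d\xi}{d\varphi}=\Big[\frac{\varepsilon\mathsf s^2}\omega\Gamma_M+\frac{4\eta^2\mathsf c^2}\omega\Pi_{\mathcal K}+\frac{\varepsilon\ell m_4^2}\omega\Lambda_1-\frac1{\tau\omega}\Lambda_2\Big]\xi .$$
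The four matrices are bounded, and $\Lambda_2$ is Lipschitz in $\varphi$, with constants depending only on $\varepsilon$. The four scalar weights do not depend on $k$ or $M$. As $\eta\to0$, the first tends to $1$ and the second to $0$ in $L^1$. The third and fourth have mass one and concentrate on $I_3$ and $I_1$ respectively.

Let $\Psi(M)$ be the propagator of $d\xi/d\varphi=\Gamma_M\xi$ over $[0,\pi]$. Apply Grönwall's inequality on each of $I_1,I_2,I_3$. The monodromy is
$$Y(M)=\sigma\,e^{\Lambda_1}\,\Psi(M)\,e^{-\Lambda_2(0)}+O(h)+o_\eta(1). \tag{7}$$
The factor $\sigma$ appears because $\psi$ changes sign after one period. The errors are in operator norm and are **uniform in $k$ and $M$**. The term $o_\eta(1)$ tends to zero as $\eta\to0$ with $h$ fixed.

#### C.1.5 Exact tuning

Let $Y_0=\sigma e^{\Lambda_1}\Psi(0)e^{-\Lambda_2(0)}$. The matrix $\Psi(0)$ is a positive scalar on each of $\mathcal K'$, $\mathbb Rf$ and $\mathcal D$. Hence $Y_0$ is a weighted permutation matrix. Its permutation is a product of two cycles sharing only $f$, so it is a single cycle of length $9k-1$. All eigenvalues of $Y_0$ thus have modulus $|\det Y_0|^{1/(9k-1)}$. This is less than one, because
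$$\varepsilon\log|\det Y_0|\le(k-1)+2\pi(k-1)-(8k+1)<0 .$$

We now choose $M$ so that $Y(M)=Y_0$ exactly. By Duhamel's formula, the derivative $D\Psi(0)$ multiplies each of the nine blocks of $M$, relative to $\mathcal K'\oplus\mathbb Rf\oplus\mathcal D$, by a scalar depending only on $\varepsilon$. Each scalar is the integral of a function of strict constant sign on $(0,\pi)$, so it is nonzero. Therefore $D\Psi(0)^{-1}$ is bounded independently of $k$. The Dyson series bounds the Taylor remainder by $O(\|M\|^2)$, also independently of $k$. By (7), the continuous map
$$\Theta(M)=M-D\Psi(0)^{-1}\big[e^{-\Lambda_1}\sigma Y(M)e^{\Lambda_2(0)}-\Psi(0)\big]$$
satisfies
$$\|\Theta(M)\|\le C_\varepsilon(\|M\|^2+h)+o_\eta(1).$$
Choose $\rho\le\varepsilon$, then $h$, then $\eta$, so small that $\Theta$ maps the ball $\|M\|\le\rho$ into itself. These choices depend only on $\gamma$. Brouwer's theorem gives a fixed point, at which $Y(M)=Y_0$.

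Finally, choose $\chi>0$ small. All nontrivial Floquet multipliers now lie inside the unit circle, so the orbit is exponentially attracting.

#### C.1.6 Regularity and loss

Apply Lemma 3.2 with $\mathcal H_1=\mathbb R\phi_*$, $\mathcal H_2=\mathbb R\psi_*$ and $\mathcal H_3=\mathcal K\oplus\mathcal D$. Write $R_i^{-1}=D_i-E_i$, with the following scalars $d_{ij}$:

- $(1,1,1)$ for agents 1, 2 and the anchors;
- $(2,2,\eta^{-2})$ for agent 3;
- $(\eta^7,\eta^5,\ell^{-1})$ for agent 4;
- $(\varepsilon\tau)^{-1}(1,1,1)$ for agent 5.

In every case $\|E_i\|\le4\varepsilon\min_jd_{ij}\le\frac\gamma{12}\min_jd_{ij}$. For agent 4 this uses $\ell^{-1}\le\eta^7$, which holds for small $\eta$. The scalars depend only on $\gamma$, and hence so does $\kappa$.

Up to a common factor, the squared $\mu_i$-error of a prediction $x\in\mathcal H$ is $\langle v_i-x,D_i(v_i-x)\rangle$. On the orbit, agents 1 to 3 contribute $2\mathsf s^2+2\mathsf c^2=2$ to the numerator of $\mathcal L$. The denominator is $4+O(\eta)+O(k\chi^2)\le4.5$. Thus $\mathcal L>0.44$. ∎

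### C.2 Proof of Theorem 3.4(b)

Constants in this proof may depend on the instance and on $K$. Let $\mathcal C$ be the compact set of orthonormal matrices whose range lies on the orbit. Fix a small $\rho$ such that matrices within $\rho$ of $\mathcal C$ have full rank and $\mathcal L\ge0.4$.

*Deterministic perturbations.* There is $\rho'>0$ such that an absolutely continuous path stays within $\rho/2$ of $\mathcal C$ as long as
$$\operatorname{dist}(\Phi(0),\mathcal C)+\int\|\dot\Phi-\mathcal F(\Phi)\|\,dt\le\rho'. \tag{8}$$
Indeed, $\Phi^\top\mathcal F(\Phi)=0$ keeps $\Phi^\top\Phi$ within $C\rho'$ of $I$. So $\Pi$ solves (3) up to an error whose integral over each unit interval is at most $C\rho'$. Choose a window length over which (3) halves the distance to the orbit, and apply Grönwall's inequality on successive windows. The same comparison shows that such a path keeps circling. Let $\mathcal O=\{\Phi:\operatorname{dist}(\Phi,\mathcal C)<\rho'/2\}$.

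*Markovian noise.* Let $B_0$ bound all $\|y^i\|$ within $\rho$ of $\mathcal C$, and take $B\ge2B_0+2$. Let $t_*$ be the first time that $\operatorname{dist}(\Phi_t,\mathcal C)>\rho$ or some $\|\theta^i_t\|>2B_0+1$. For $t<t_*$ and small steps, clipping is inactive and
$$\theta_{t+1}^i=\theta_t^i+\alpha_t\Big[-\tfrac KS\Phi_t^\top A_i\Phi_t\big(\theta_t^i-y^i(\Phi_t)\big)+\xi_t^i\Big]+O(\alpha_t^2),$$
$$\Phi_{t+1}=\Phi_t+\beta_t\Big[\tfrac K{NS}\sum_iA_i(v_i-\Phi_t\theta_t^i)\theta_t^{i\top}+\xi_t^0\Big]+O(\alpha_t\beta_t).$$
Each noise term is polynomial in the parameters and has stationary mean zero. The Poisson equation writes it as a bounded martingale difference, a telescoping term and an $O(\alpha_t)$ remainder (Benveniste et al., 1990). Define the tails
$$u_t^i=\sum_{t\le l<t_*}\alpha_l\xi_l^i\quad(i\ge1),\qquad u_t^0=\sum_{t\le l<t_*}\beta_l\xi_l^0,$$
and let $U_t=\sup_{l\ge t}\max_{i\ge0}\|u_l^i\|$. Doob's inequality gives $\mathbb EU_t\le C\bar\alpha(t+2)^{-1/3}$.

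*Tracking.* Let $\Delta_t=\max_{i\ge1}\|\theta_t^i+u_t^i-y^i(\Phi_t)\|$. By (1),
$$\Delta_{t+1}\le(1-c\alpha_t)\Delta_t+C(\alpha_tU_t+\alpha_t^2+\beta_t).$$
This gives $\Delta_t\le B_0+C(U_0+\bar\alpha+\bar\beta/\bar\alpha)$. Multiplying by the decreasing sequence $\beta_t/\alpha_t$ and summing also gives
$$\sum_{t<t_*}\beta_t\Delta_t\le C\frac{\bar\beta}{\bar\alpha}\Delta_0+C\sum_t\Big(\beta_tU_t+\alpha_t\beta_t+\frac{\beta_t^2}{\alpha_t}\Big).$$
The expectation of the right side tends to zero as $\bar\alpha$ and $\bar\beta/\bar\alpha$ do.

Interpolate $\Phi_t+u_t^0$ linearly, with time steps $K\beta_t/(NS)$. Up to $t_*$, its integral in (8) is at most $C\sum_{t<t_*}\beta_t(\Delta_t+U_t+\alpha_t)$. By Markov's inequality, this quantity and $U_0$ are as small as required with probability at least $1-\zeta$. On that event neither stopping condition can occur, so $t_*=\infty$. Since $\sum_t\beta_t=\infty$, the range circles forever. ∎

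### C.3 Proof of Theorem 3.5

Constants here depend only on $d,\kappa,\gamma$. At an equilibrium with $\mathcal L>0$, put $X=[x_1,\dots,x_N]$ and $G=[g_1,\dots,g_N]\ne0$. Rescale $V$ so that $\|G\|_F=1$. This multiplies the Jacobian by a positive number.

By (1), $\|V-X\|_F\le C$. By the Eckart–Young theorem, the eigenvalues of $XX^\top$ other than the largest $d$ sum to at most $C$. Also, $\Pi^\perp(V-X)=\Pi^\perp V$ has rank at most $d$, so
$$c\le\langle G,V-X\rangle=\langle G,\Pi^\perp V\rangle\le C\sqrt d\,\|G\|.$$
The largest eigenvalue of $GG^\top$ therefore lies in $[c,1]$.

*Factoring the Jacobian.* For $p\in\mathcal U$ and $q\in\mathcal U^\perp$, solve $a+q=R_i(p-b)$ as in (4), and set $\mathcal N_i(p+q)=a-b$. With $e=p-b$,
$$\langle p+q,a-b\rangle=\langle e,R_ie\rangle\ge c\big(\|e\|^2+\|R_ie\|^2\big)=c\big(\|p+q\|^2+\|a-b\|^2\big).$$
So $\mathcal N=\bigoplus_i\mathcal N_i$ and its inverse have norm at most $C$ and symmetric part at least $cI$.

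Define $\mathcal GZ=(Z^\top g_i)_i$ and $\mathcal XZ=(Zx_i)_i$. These maps have orthogonal ranges. By Lemma 3.1, the Jacobian is $(\mathcal G-\mathcal X)^*\mathcal N(\mathcal G+\mathcal X)$. Its nonzero eigenvalues are those of $\mathcal N\mathcal Q$, where
$$\mathcal Q=(\mathcal G+\mathcal X)(\mathcal G-\mathcal X)^*.$$

Take orthonormal eigenvectors $u$ of $GG^\top$ on $\mathcal U^\perp$ and $w$ of $XX^\top$ on $\mathcal U$, with eigenvalues $m$ and $n$. The matrices $uw^\top$ diagonalize both $\mathcal G^*\mathcal G$ and $\mathcal X^*\mathcal X$. Thus, up to zero rows and columns, $\mathcal Q$ is the orthogonal sum over all pairs $(u,w)$ of the blocks
$$\begin{pmatrix}m&-\sqrt{mn}\\ \sqrt{mn}&-n\end{pmatrix}.$$

*Applying Lemma 3.3.* Fix a large constant $n_0$. At most $d$ of the eigenvalues $n$ exceed $n_0$. For each block with $n>n_0$, conjugation by $\left(\begin{smallmatrix}1&t\\ t&1\end{smallmatrix}\right)$, with $t=\sqrt{m/n}$, turns it into $\operatorname{diag}(0,m-n)$. The combined change of basis is within $n_0^{-1/2}$ of the identity. It therefore turns $\mathcal N^{-1}$ into a matrix $W$ that is still uniformly bounded and uniformly accretive.

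In the new basis, write $\mathcal Q=H+E$, where $H$ is the diagonal part. Since the eigenvalues $m$ sum to one,
$$\operatorname{tr}H_+\le k,\qquad \|E\|_F^2=2\sum_{n\le n_0}n\le2(dn_0+C).$$
The largest eigenvalue of $H$ is $\|G\|^2\in[c,1]$, with multiplicity at least $k-d$. For large $k$, Lemma 3.3 applied with $k-d$ gives an eigenvalue with positive real part.

For the last claim, we use the following consequence of the center-stable manifold theorem (Lee et al., 2019). Under a smooth diffeomorphism, the points converging to fixed points that have an eigenvalue of modulus above one form a null set. Apply this to the time-one map of (3). ∎

### C.4 Proof of Corollary 3.6

In these cases each $A_i$ is symmetric. Then (3) is the gradient descent flow of $\frac12\sum_i\min_{x\in\mathcal U}\langle v_i-x,A_i(v_i-x)\rangle$, an analytic function on a compact analytic manifold. By Łojasiewicz's theorem, every trajectory of such a flow converges. Theorem 3.5 identifies the limit. ∎

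### C.5 Proof of Theorem 4.1

Constants here depend only on $\kappa$ and $\gamma$.

*Truncation.* Let $Z=[z_1,\dots,z_N]$. Let $\Pi$ project onto its top $k$ left singular vectors, let $\hat X=\Pi Z$, and let $\varsigma=\|Z-\hat X\|$. The matrix $\Pi^\perp(V-\hat X)$ has rank at most $d$. The Eckart–Young theorem gives $\|V-\hat X\|_F\ge\sqrt{k-d}\,\varsigma$. Hence
$$\langle Z-\hat X,V-\hat X\rangle\le\varsigma\sqrt d\,\|V-\hat X\|_F\le\tfrac\nu2\|V-\hat X\|_F^2 .$$
Equivalently, $(1-\nu/2)\|\hat X-V\|_F^2\le\langle Z-V,\hat X-V\rangle$.

Write $z_i-v_i=(I-A_i/(2\kappa))(x_i-v_i)+\xi_i$, and let $\Xi=[\xi_1,\dots,\xi_N]$. By (1), $\|I-A_i/(2\kappa)\|\le1-\nu$. The matrix $\hat X-V$ has rank at most $2k$, and clipping does not increase the error. Successive iterates $X,X^+$ therefore satisfy
$$\|X^+-V\|_F\le(1-\nu/2)\|X-V\|_F+2\sqrt{2k}\,\|\Xi\|. \tag{9}$$

*Noise.* We may assume $n\ge\kappa\log(NT^2)$, since otherwise the bound follows from clipping. By regularity, $P_i=\kappa^{-1}\mathbf 1\mu_i^\top+(1-\kappa^{-1})P_i'$ for a chain $P_i'$ preserving $\mu_i$. We can thus replace all retained blocks by independent stationary ones, at a total variation cost of at most $1/T$.

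Given the past, the $\xi_i$ are then independent and centered. The TD errors are bounded and correlations decay geometrically in $L^2(\mu_i)$. For every unit vector $u$,
$$\mathbb E\langle u,\xi_i\rangle^2\le\frac{CS^2}n\sum_s\mu_i(s)u(s)^2\le\frac{CS}n .$$
By the Poisson equation, $n\xi_i/S$ is a martingale with $n$ bounded increments, plus a bounded remainder. The Hilbert-space Azuma inequality (Pinelis, 1994) gives $\mathbb E\max_i\|\xi_i\|^2\le CS^2\log(2N)/n$.

For independent positive semidefinite $S\times S$ matrices $Y_i$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2S)\,\mathbb E\max_i\|Y_i\|.$$
Taking $Y_i=\xi_i\xi_i^\top$ gives $\mathbb E\|\Xi\|^2\le C\big(NS+S^2\log^2(2NS)\big)/n$.

Iterate (9) in $L^2$ for $T_0$ rounds. Since $(1-\nu/2)^{2T_0}\le1/T$,
$$\frac{\mathbb E\|X-V\|_F^2}{NS}\le\frac CT+\frac{Ck}n\Big(1+\frac SN\log^2(2NS)\Big).$$
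The theorem follows from $\mu_i\le\kappa/S$ and $n\ge cT/\log T$. ∎
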